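# A short proof of strong convergence of an inertial viscosity algorithm, with an application to convex minimization

Claude

*Autonomous unpublished manuscript*

**Abstract.** Jailoka, Suantai and Hanjing proved that their modified inertial viscosity approximation method converges strongly in a Hilbert space. Their theorem concerns a sequence of nonexpansive operators with a common fixed point, under the condition (Z) and three control conditions on the parameters. We give a short, self-contained proof of the full theorem. A single inequality shows that each late step either contracts the distance to the solution or ends close to the solution. No preliminary bound on the iterates and no auxiliary lemma on real sequences is needed. The convergence theorem for the fast viscosity forward-backward algorithm follows.

*2010 Mathematics Subject Classification.* 47J25, 47H09, 65K05.

*Key words and phrases.* Common fixed points, viscosity approximation, inertial technique, condition (Z), forward-backward algorithms, strong convergence.

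## 1. Introduction

Regularized least squares models, such as those used in image restoration, are instances of the following problem.

**Problem 1.1.** Let $f_1:\mathbb R^N\to\mathbb R$ be convex and differentiable with $L$-Lipschitz gradient, and let $f_2:\mathbb R^N\to\mathbb R\cup\{\infty\}$ be proper, convex and lower semi-continuous. Solve

$$\min_{x\in\mathbb R^N}\{f_1(x)+f_2(x)\}. \tag{1.1}$$

For $0<c<2/L$, the solutions are the fixed points of the nonexpansive operator $\operatorname{prox}_{cf_2}(I-c\nabla f_1)$. Letting $c$ vary from step to step leads to a common fixed point problem for a sequence of nonexpansive operators.

To approximate a fixed point of a nonexpansive operator $T$ in norm, Moudafi [9] introduced the *viscosity approximation method*

$$x_{n+1}=\gamma_n g(x_n)+(1-\gamma_n)Tx_n, \tag{1.2}$$

where $g$ is a contraction. Jailoka, Suantai and Hanjing [7] combined this method with inertial extrapolation and a further averaging step (Algorithm 1 below). They proved strong convergence for nonexpansive operators satisfying the condition (Z), under the control conditions (C1)–(C3) of Theorem 3.1.

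The proof in [7] follows the standard plan for such results. It bounds the iterates, derives a recursion for the squared error, and applies a lemma of Saejung and Yotkaew [10]. That lemma combines Xu's lemma [12] with Maingé's idea [8] of examining the steps at which the error increases. Related tools appear in He and Yang [6], Aoyama and Toyoda [3], and Barros et al. [4].

In this paper we reprove the theorem of [7] without these tools. We keep Maingé's idea of isolating the unfavourable steps, but we call a step unfavourable when it *fails to contract by a prescribed factor*. On these steps, one inequality gives boundedness, vanishing residuals and convergence. All other steps contract by definition.

The paper is organized as follows. Section 2 lists the standard facts we use. Section 3 contains the proof and its application to Problem 1.1. Section 4 compares the argument with earlier ones, and Section 5 concludes.

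## 2. Preliminaries

Throughout, $\mathcal H$ is a real Hilbert space, $I$ is the identity, and $\operatorname{Fix}(T)$ is the set of fixed points of an operator $T$.

**Definition 2.1.** An operator $T:\mathcal H\to\mathcal H$ is

1. *nonexpansive* if $\|Tx-Ty\|\le\|x-y\|$ for all $x,y$;
2. a *$k$-contraction*, where $0<k<1$, if $\|Tx-Ty\|\le k\|x-y\|$ for all $x,y$;
3. *quasi-nonexpansive* if $\operatorname{Fix}(T)\neq\emptyset$ and $\|Tx-p\|\le\|x-p\|$ for all $x\in\mathcal H$ and $p\in\operatorname{Fix}(T)$.

**Definition 2.2** ([1]). A sequence $\{T_n\}$ of operators with a common fixed point satisfies the *condition (Z)* if, for every bounded sequence $\{v_n\}$ with $\|v_n-T_nv_n\|\to0$, all weak cluster points of $\{v_n\}$ lie in $\bigcap_n\operatorname{Fix}(T_n)$.

The following facts can be found in [5]. The fixed point set of a nonexpansive or quasi-nonexpansive operator on $\mathcal H$ is closed and convex. The metric projection $P_K$ onto a nonempty closed convex set $K$ is nonexpansive and satisfies

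$$\langle x-P_Kx,\;y-P_Kx\rangle\le0\qquad(x\in\mathcal H,\ y\in K). \tag{2.1}$$

Every bounded sequence has a weakly convergent subsequence. For $x,y\in\mathcal H$ and $t\in[0,1]$, expanding the inner products gives

$$\|(1-t)x+ty\|^2=(1-t)\|x\|^2+t\|y\|^2-t(1-t)\|x-y\|^2. \tag{2.2}$$

Two more facts from [5] are used only in the consequences of the main theorem.

- (F1) If $T$ is nonexpansive, $v_n$ converges weakly to $v$, and $v_n-Tv_n\to0$, then $Tv=v$.
- (F2) In the setting of Problem 1.1, the subdifferential $\partial f_2$ has closed graph. For $c>0$, the *proximity operator* is characterized by $p=\operatorname{prox}_{cf_2}x\iff(x-p)/c\in\partial f_2(p)$. For $0<c<2/L$, the operator $\operatorname{prox}_{cf_2}(I-c\nabla f_1)$ is nonexpansive, and its fixed point set is $\operatorname{Argmin}(f_1+f_2)=\{v:-\nabla f_1(v)\in\partial f_2(v)\}$.

## 3. Methods and convergence results

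We work under the hypotheses of [7]:

- each $T_n:\mathcal H\to\mathcal H$ is nonexpansive;
- $\Gamma:=\bigcap_{n=1}^\infty\operatorname{Fix}(T_n)\ne\emptyset$;
- $\{T_n\}$ satisfies the condition (Z);
- $g:\mathcal H\to\mathcal H$ is a $k$-contraction.

---

**Algorithm 1** (modified inertial viscosity approximation method [7]).

**Initialization.** Choose $x_0,x_1\in\mathcal H$, positive sequences $\{\beta_n\},\{\gamma_n\},\{\tau_n\}$, and a bounded nonnegative sequence $\{\mu_n\}$. For $n\ge1$, perform two steps.

**Step 1.** Set

$$\theta_n=\begin{cases}\min\{\mu_n,\ \tau_n/\|x_n-x_{n-1}\|\}&\text{if }x_n\ne x_{n-1},\\ \mu_n&\text{otherwise.}\end{cases} \tag{3.1}$$

**Step 2.** Set

$$\begin{cases}w_n=x_n+\theta_n(x_n-x_{n-1}),\\ z_n=(1-\gamma_n)T_nw_n+\gamma_ng(w_n),\\ x_{n+1}=(1-\beta_n)T_nw_n+\beta_nT_nz_n.\end{cases} \tag{3.2}$$

---

**Theorem 3.1** ([7, Theorem 3.1]). *Under the hypotheses above, suppose that*

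- *(C1) $0<\epsilon_1\le\beta_n\le\epsilon_2<1$;*
- *(C2) $0<\gamma_n<1$, $\ \beta_n\gamma_n\to0$ and $\sum_{n}\beta_n\gamma_n=\infty$;*
- *(C3) $\tau_n/(\beta_n\gamma_n)\to0$.*

*Then every sequence $\{x_n\}$ generated by Algorithm 1 converges strongly to the unique point $x^*\in\Gamma$ with $x^*=P_\Gamma g(x^*)$.*

*Proof.* The contraction $P_\Gamma g$ has a unique fixed point $x^*$. The algorithm and the hypotheses are invariant under translation, so we may assume that $x^*=0$. Put

$$u=g(0),\qquad s_n=\tfrac14(1-k)\beta_n\gamma_n,\qquad d_n=\|T_nw_n-T_nz_n\|.$$

Then $\|T_nx\|\le\|x\|$ for all $x$, and (2.1) gives $\langle u,y\rangle\le0$ for all $y\in\Gamma$. By (C1) and (C2), both $\gamma_n$ and $\gamma_n/(1-\beta_n)$ tend to $0$.

Since $z_n-\gamma_nu=(1-\gamma_n)T_nw_n+\gamma_n(g(w_n)-g(0))$, we have

$$\|z_n-\gamma_nu\|\le\big(1-(1-k)\gamma_n\big)\|w_n\|. \tag{3.3}$$

Squaring gives $\|z_n\|^2\le(1-(1-k)\gamma_n)\|w_n\|^2+2\gamma_n\langle u,z_n\rangle$. Hence, by (2.2),

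$$\begin{aligned}\|x_{n+1}\|^2&\le(1-\beta_n)\|w_n\|^2+\beta_n\|z_n\|^2-\beta_n(1-\beta_n)d_n^2\\&\le(1-4s_n)\|w_n\|^2+2\beta_n\gamma_n\langle u,z_n\rangle-\beta_n(1-\beta_n)d_n^2.\end{aligned} \tag{3.4}$$

Consider the steps that fail to contract,

$$J=\{n:\ \|x_{n+1}\|>(1-s_n)\|w_n\|\}.$$

We claim that $x_{n+1}\to0$ as $n\to\infty$ in $J$; this is vacuous if $J$ is finite. For $n\in J$ we have $\|x_{n+1}\|^2\ge(1-2s_n)\|w_n\|^2$. Inserting this in (3.4) and dividing by $\beta_n\gamma_n$, we obtain

$$\frac{1-k}{2}\|w_n\|^2+\frac{1-\beta_n}{\gamma_n}\,d_n^2\le2\langle u,z_n\rangle\qquad(n\in J). \tag{3.5}$$

By (3.3), the right side is at most $2\|u\|(\|w_n\|+\|u\|)$. So (3.5) shows that $w_n$, and hence $z_n$, is bounded on $J$. It then shows that $d_n\to0$ along $J$, and therefore

$$\|z_n-T_nz_n\|\le\gamma_n\|g(w_n)-T_nw_n\|+d_n\to0\quad\text{along }J.$$

Apply the condition (Z) to the sequence equal to $z_n$ on $J$ and to $0\in\Gamma$ elsewhere. Every weak cluster point of the bounded sequence $\{z_n\}_{n\in J}$ lies in $\Gamma$, so $\limsup_{n\in J}\langle u,z_n\rangle\le0$. Now (3.5) gives $w_n\to0$ along $J$. By (3.2) and (3.3), $\|x_{n+1}\|\le\|w_n\|+\gamma_n\|u\|$, and the claim follows.

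Fix $\varepsilon>0$ and let $n$ be large. If $n\in J$, then $\|x_{n+1}\|\le\varepsilon$ by the claim. If $n\notin J$, then $\|w_n-x_n\|\le\tau_n\le\varepsilon s_n$ by (3.1) and (C3), so

$$\|x_{n+1}\|\le(1-s_n)\|w_n\|\le(1-s_n)\|x_n\|+\varepsilon s_n.$$

In either case, $e_n:=\max\{\|x_n\|-\varepsilon,0\}$ satisfies $e_{n+1}\le(1-s_n)e_n\le\exp(-s_n)\,e_n$. Since $\sum_ns_n=\infty$, we get $e_n\to0$. As $\varepsilon$ was arbitrary, $x_n\to0$. $\square$

**Remark 3.1.** The proof uses nonexpansiveness only to know that $\Gamma$ is closed and convex and that $\|T_nx-x^*\|\le\|x-x^*\|$. It uses (C1) and (C2) only through

$$\beta_n,\gamma_n\in(0,1),\qquad\frac{\gamma_n}{1-\beta_n}\to0,\qquad\sum_n\beta_n\gamma_n=\infty. \tag{3.6}$$

Thus, with the other hypotheses unchanged, Theorem 3.1 also holds for quasi-nonexpansive $T_n$ under (3.6) and (C3). These conditions allow $\beta_n\to0$ or $\beta_n\to1$.

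The limit in (3.6) cannot be replaced by boundedness, even when $\gamma_n\to0$. Take $\mathcal H=\mathbb R$, $T_n=-I$, $g\equiv1$, $\gamma_n=1/(n+1)$, $\beta_n=1/(1+\gamma_n)$, $\tau_n=n^{-2}$ and $x_0=x_1=-1/3$. Then $\gamma_n/(1-\beta_n)\to1$ and the remaining conditions hold. However, (3.2) gives $x_n=-1/3$ for all $n$, while $\Gamma=\{0\}$.

By (F1), a constant sequence $T_n=T$, with $T$ nonexpansive and $\operatorname{Fix}(T)\ne\emptyset$, satisfies the condition (Z). This gives the case of a single operator.

**Corollary 3.1** ([7, Corollary 3.1]). *Let $T:\mathcal H\to\mathcal H$ be nonexpansive with a fixed point, let $g$ be a contraction, and assume (C1)–(C3). Then Algorithm 1 with $T_n=T$ converges strongly to the point $x^*=P_{\operatorname{Fix}(T)}g(x^*)$.*

We return to Problem 1.1. Assume that $\Omega:=\operatorname{Argmin}(f_1+f_2)\neq\emptyset$ and that $g:\mathbb R^N\to\mathbb R^N$ is a contraction.

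---

**Algorithm 2** (fast viscosity forward-backward algorithm [7]). Choose step sizes $c_n>0$ and run Algorithm 1 in $\mathbb R^N$ with

$$T_n=\operatorname{prox}_{c_nf_2}(I-c_n\nabla f_1).$$

---

**Theorem 3.2.** *In this setting, assume (C1)–(C3) and*

- *(C4) $\inf_nc_n>0$ and $c_n<2/L$ for all $n$.*

*Then every sequence generated by Algorithm 2 converges to the point $x^*\in\Omega$ with $x^*=P_\Omega g(x^*)$.*

*Proof.* By (F2), each $T_n$ is nonexpansive with fixed point set $\Omega$, so only the condition (Z) needs checking. Let $\{v_n\}$ be bounded with $v_n-T_nv_n\to0$, and let $v$ be a cluster point. By (F2),

$$\frac{v_n-T_nv_n}{c_n}-\nabla f_1(v_n)\in\partial f_2(T_nv_n).$$

The quotient tends to $0$ by (C4). Passing to the limit along a subsequence converging to $v$ gives $-\nabla f_1(v)\in\partial f_2(v)$, that is, $v\in\Omega$. Theorem 3.1 now applies. $\square$

This contains [7, Theorem 3.2], where $\{c_n\}\subset(0,2/L)$ is assumed to converge to a point of $(0,2/L)$.

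## 4. Comparison with earlier proofs

The only earlier proof of Theorem 3.1 known to us is the one in [7]. Estimate (3.4) is essentially an intermediate line of that proof, and the passage from $d_n\to0$ to the condition (Z) is also taken from there. Three parts of that proof are no longer needed.

1. **The boundedness argument.** The original proof starts with a separate chain of estimates and an induction. Here a bound is needed only on $J$, where it is read off from (3.5).

2. **The expansion of the inertial term.** The original proof expands $\|w_n-x^*\|^2$ and carries the resulting remainders through the recursion. Here $J$ compares $x_{n+1}$ with $w_n$, so inertia enters once, through the triangle inequality in the last paragraph.

3. **The lemma on real sequences.** The usual proof of the lemma in [10] treats an eventually monotone error by Xu's lemma and the opposite case by Maingé's construction of indices. Two arguments are needed there because a nonincreasing error need not tend to zero. Here the steps outside $J$ contract, and the conclusion follows from $e_{n+1}\le(1-s_n)e_n$.

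The other arguments we know for related iterations retain the first and third parts. Tan, Zhou and Li [11] bound the iterates and then apply a lemma of He–Yang type [6]. Aoyama and Toyoda [3] bound the iterates, prove that the error converges by a Maingé-type lemma, and then identify its limit by Xu's lemma. Barros et al. [4], working in finite dimensions, also bound the iterates and use a subsequence lemma [4, Lemma 3.1].

Besides Maingé's idea, we have borrowed the following devices. Filling the gaps of a subsequence with a common fixed point, in order to apply the condition (Z), appears in [2, Lemma 3.6]; see also [3, Lemma 2.11]. The computation with $e_n$ is the elementary one behind Xu's lemma [12]. Showing that iterates descend until they are trapped near the solution is also an old strategy, which we recall from work on the hybrid steepest descent method [13]. Our contribution is the choice of $J$, which allows (3.5) to replace the three parts listed above.

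## 5. Conclusion

We have proved the theorem of Jailoka, Suantai and Hanjing under its original hypotheses, using only basic Hilbert space facts. The proof shows that, for every $\varepsilon>0$, the distance from $x_n$ to the ball of radius $\varepsilon$ about $x^*$ eventually shrinks at each step by at least the factor $1-\frac14(1-k)\beta_n\gamma_n$. The same argument covers quasi-nonexpansive operators satisfying the condition (Z), with (3.6) in place of (C1) and (C2).
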